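# Minimax Rates for Sparse Additive Models under Non-Gaussian and Nonlinear Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden confounders bias the estimation of sparse additive models. For Gaussian covariates and linear dense confounding, Scheidegger, Guo and Bühlmann obtained the rate $s^2(\log p/n)^{2/5}$ and left the optimal rate open. We show that the minimax $L_2$ rate is $\sqrt s\,n^{-2/5}+s\sqrt{\log p/n}$, for sparsity $s$ up to nearly $n^{2/5}$. The second term exceeds its classical counterpart by a factor $\sqrt s$, and this loss persists even if the confounder is observed. For the sum of the componentwise errors, the minimax rate is $s\,n^{-2/5}$. A polynomial-time estimator attains both rates in a much larger model, in which the confounder may be non-Gaussian or discrete and may act on the response through an unknown function with no smoothness.

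## 1 Introduction

We study the estimation of a sparse additive function when unobserved variables influence the response and many of the covariates. The model is

$$Y=f^0(X)+g^0(H)+e,\qquad X=\Psi^TH+E,\qquad f^0(X)=\beta_0^0+\sum_{j\in\mathcal T}f_j^0(X_j). \tag{1}$$

Here $X\in\mathbb R^p$ and $Y\in\mathbb R$ are observed, $H\in\mathbb R^q$ is hidden, and $|\mathcal T|\le s$. Read as a structural equation, (1) makes $f^0$ the direct causal effect of $X$ on $Y$. We measure the error by $\|\hat f-f^0\|_{L_2}$, with respect to the law of $X$, and by the larger quantity

$$d(\hat f,f^0)=|\hat\beta_0-\beta_0^0|+\sum_{j=1}^p\|\hat f_j-f_j^0\|_{L_2}.$$

### 1.1 Motivating Example

Let $X_j=\rho H+E_j$ be Gaussian and let $f^0(X)=a\sum_{j\in\mathcal T}X_j$, where $a$ is a small multiple of $\sqrt{\log p/n}$. No single coefficient can be detected. The summands share the factor $H$, so $\|f^0\|_{L_2}\ge\rho as$. Without confounding, this common part is visible in $Y$. If $g^0(H)=-\rho asH$, it cancels. This suggests an unavoidable error of order $s\sqrt{\log p/n}$, which Theorem 3 establishes within a class of bounded smooth components.

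### 1.2 Review of Spectral Deconfounding for Additive Models

Spectral deconfounding was developed for linear models in [5, 12]. Scheidegger, Guo and Bühlmann [19] extended it to (1) with $g^0(H)=H^T\psi$, by combining the trim transformation with a group lasso. Their Theorem 1 bounds the error in terms of a sample compatibility constant, which they control for Gaussian $(H,E)$.

For twice differentiable components and $\lambda_q(\Psi)^2\asymp p\gtrsim n$, the outcome is their Corollary 9:

$$d(\hat f,f^0)=O_P\big(s^2(\log p/n)^{2/5}\big)\qquad\text{for } s\ll(n/\log p)^{1/10}.$$

Tuning that depends on $s$ replaces $s^2$ by $s^{11/10}$, for $s\ll(n/\log p)^{1/14}$. They leave open whether confounding really worsens the dependence on $s$. Without confounding and for well-conditioned designs, the optimal $L_2$ rate is $\sqrt s\,n^{-2/5}+\sqrt{s\log(p/s)/n}$ [16, 21].

### 1.3 Additional Related Work

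Spectral losses have since been used for random forests [23] and boosting [14]. The latter work includes a method for nonlinear confounding, while its theory concerns linear base learners. Wang and Shah [25] treat parametric nonlinear models with a sparse index. Rücker, Vogt and Linton [18] treat additive panel models with a fixed number of basis functions. Agrawal et al. [2] study graph recovery under nonlinear pervasive confounding.

Fan and Gu [10] estimate a regression function that includes the contribution of the factors, which is a different target. We know of no previous determination of the minimax rate for $\|\hat f-f^0\|_{L_2}$ in model (1).

### 1.4 Our Contribution and Outline

For twice differentiable components, strong factors and $p\ge n$ polynomial in $n$, our results compare with [19] as follows.

| | Corollary 9 of [19] | This paper |
|---|---|---|
| $L_2$ error | $s^2(\log p/n)^{2/5}$ | $\sqrt s\,n^{-2/5}+s\sqrt{\log p/n}$, optimal |
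| Error $d$ | $s^2(\log p/n)^{2/5}$ | $s\,n^{-2/5}$, optimal |
| Sparsity | $s\ll(n/\log p)^{1/10}$ | $s\ll n^{2/5}/\log^{5/2}n$ |
| Law of $(H,E)$ | Gaussian | may be non-Gaussian |
| Effect of $H$ on $Y$ | linear | any $g^0$ with $g^0(H)$ sub-Gaussian |

Our estimator differs from that of [19]. It exchanges the estimated idiosyncratic parts of two observations to obtain instruments, and solves the resulting moment equations by iterative thresholding. The analysis controls each component in two norms at once: in $L_2$ at the nonparametric rate, and in a weak norm at the rate $\sqrt{\log p/n}$. Only the weak error adds up linearly over the components.

Several ingredients come from earlier work.

- Centering a function of the exposure at its conditional mean given the confounders goes back to Robins, Mark and Newey [17]. See also the recentered instruments of [3].
- Keeping the common component of a factor model and redrawing the rest is used to build knockoffs in [11].
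- Iterative thresholding and decreasing thresholds appear in [7, 15]. Our weak norm is a multiscale statistic in the spirit of [9].
- The mixture argument in our lower bound is the one used for sparse linear functionals in [4, 6].

Section 2 describes the method and Section 3 states the results. All proofs are in the appendix.

### 1.5 Notation and Conventions

We write $\lambda_k(\cdot)$ for the $k$th largest singular value and $\Psi_j$ for the $j$th column of $\Psi$. The norms $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ are the sub-Gaussian and sub-exponential norms [24]. Put $L=\log(np)$.

For functions on $[0,1]$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2[0,1]$. For tuples $g=(g_1,\dots,g_p)$ we set $\langle g,h\rangle=\sum_j\langle g_j,h_j\rangle$ and $\|g\|^2=\langle g,g\rangle$. The weak norm of a function $g$ on $[0,1]$ is

$$|g|_*=\sup_I\frac{|\int_Ig|}{\omega(|I|)},\qquad \omega(t)=\sqrt{t\,(1+\log(1/t))},$$

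where $I$ ranges over subintervals of $[0,1]$. The function $\omega$ is increasing, and $|g|_*\le\|g\|$. Unless stated otherwise, constants $c,C>0$ depend only on the fixed parameters $\alpha,b,\kappa$ of Section 3.

## 2 Model and Method

We observe $n$ i.i.d. samples from (1). We normalize $\mathbb E[f_j^0(X_j)]=0$, set $f_j^0=0$ for $j\notin\mathcal T$, and take $s\ge1$. Let $F_j$ be the unknown distribution function of $X_j$, and put $U_j=F_j(X_j)$ and $\theta_j^0=f_j^0\circ F_j^{-1}$.

Given the smoothness $\alpha$, let $\mathcal S$ be the space of splines of degree $\lceil\alpha\rceil$ on $K$ equal subintervals of $[0,1]$. Let $\mathcal V=\{v\in\mathcal S:\int v=0\}$. Call $I$ a *grid interval* if its endpoints are multiples of $1/n$. For a tuning parameter $\lambda>0$, put

$$\epsilon=\lambda+\sqrt{\frac{K+L\log n}{n}},$$

$$\mathcal B=\Big\{v\in\mathcal V:\ \|v\|\le\epsilon\ \text{ and }\ \Big|\int_Iv\Big|\le\lambda\,\omega(|I|)\text{ for all grid intervals }I\Big\}.$$

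This set is closed, convex and symmetric. It contains every $v\in\mathcal V$ with $\|v\|\le\lambda$.

**Algorithm 1.** The inputs are the data, $K$, $\lambda$ and constants $\eta,\gamma,\tau$.

1. From the first $\lfloor n/4\rfloor$ observations, compute the mean response $\hat\beta_0$ and the empirical distribution functions $\hat F_j$. Let the columns of $A$ be the right singular vectors of their design matrix whose singular values exceed $\sqrt{(n+p)\log n}$.

2. From the next $\lfloor n/4\rfloor$ observations, compute the second moment matrix $\hat\Sigma$ of the covariates. Let $P$ be $\hat\Sigma A(A^T\hat\Sigma A)^{-1}A^T$ with its diagonal set to zero.

3. Put $T=\lceil\log n/\log(1/\gamma)\rceil$, $\tau_t=\tau\gamma^{t-T}$ and $\theta^{(0)}=0\in\mathcal V^p$. For $t=0,\dots,T-1$:
   - Take $m_t=\lfloor n/(8(T-t)^2)\rfloor$ pairs $(x_i,y_i),(x_i',y_i')$ of unused observations, and set $\tilde x_i=x_i'+P(x_i-x_i')$.
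   - Define $\hat M_j\in\mathcal V$ by requiring, for all $v\in\mathcal V$,
$$\langle\hat M_j,v\rangle=\frac1{m_t}\sum_i\big\{v(\hat F_j(x_{ij}))-v(\hat F_j(\tilde x_{ij}))\big\}\Big\{y_i-\hat\beta_0-\sum_k\theta_k^{(t)}(\hat F_k(x_{ik}))\Big\}. \tag{2}$$
   - Set $z_j=\theta_j^{(t)}+\eta\hat M_j$ and $\theta_j^{(t+1)}=z_j-\mathrm{Proj}_{\tau_t\mathcal B}(z_j)$.

4. Return $\hat f_j=\theta_j^{(T)}\circ\hat F_j$ and $\hat f=\hat\beta_0+\sum_j\hat f_j$.

Step 3 uses $2\sum_tm_t<n/2$ observations. Each projection is a convex program with $O(K)$ variables and $O(n^2)$ constraints.

### 2.1 Some Intuition

The matrix $P$ approximately extracts the common component $\Psi^TH$. Hence $\tilde X$ imitates $X^\circ=\Psi^TH+E'$, which has the same confounder as $X$ and independent noise $E'$. For any bounded $\phi$ and any candidate $f$,

$$\mathbb E\big[\{\phi(X_j)-\phi(X_j^\circ)\}\{Y-f(X)\}\big]=\mathbb E\,\mathrm{Cov}\big(\phi(X_j),\,f^0(X)-f(X)\mid H\big).$$

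The function $g^0$ has dropped out and never has to be estimated. Conditioning on $H$ also removes the large eigenvalues that the factors create among the nonlinear basis functions. These eigenvalues are the obstacle identified in Section 3.2.1 of [19].

## 3 Theory

Fix $\alpha>3/2$, $b>2$ and $\kappa\ge1$.

**Assumption 1.**

1. $E=Z+N$, where $H,Z,N_1,\dots,N_p$ are independent and centered, and $\mathbb E[HH^T]=I_q$. The quantities $q$, $\|H\|_{\psi_2}$, $\|Z\|_{\psi_2}$, $\|N_j\|_{\psi_2}$ and $\|\Psi_j\|_2$ are at most $\kappa$.
2. $\mathbb E[g^0(H)]=0$ and $\mathbb E[e\mid X]=0$. Both $\|g^0(H)\|_{\psi_2}$ and $\|e\|_{\psi_2}$ are at most $\kappa$.
3. Each $\theta_j^0$ has Hölder norm of order $\alpha$ at most $\kappa$. That is, its derivatives of orders $0,\dots,k$, where $k=\lceil\alpha\rceil-1$, are bounded by $\kappa$, and the last is $(\alpha-k)$-Hölder with constant $\kappa$.

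Write $V_j=\Psi_j^TH+Z_j$, so that $X_j=V_j+N_j$.

**Assumption 2.**

1. $N_j$ has a positive, twice continuously differentiable density $\varphi_j$ with $|(\log\varphi_j)''|\le\kappa$.
2. $\mathrm{Var}(\sum_jg_j(Z_j))\le\kappa\sum_j\mathrm{Var}(g_j(Z_j))$ for all square integrable $g_j$.
3. Let $\pi_j$ be the density of $X_j$ and $r_j(x,v)=\varphi_j(x-v)/\pi_j(x)$. Then $\int\mathbb E[r_j(x,V_j)^b]\,\pi_j(x)\,dx\le\kappa$.

Assertion (2) limits the dependence among the idiosyncratic errors. Assertion (3) is an overlap condition, which prevents a nonconstant function of $X_j$ from being nearly a function of $H$. Section 3.3 gives examples.

**Assumption 3.** We have $\lambda_q(\Psi)^2\ge\Lambda$ with $\Lambda\gg(p/n)\log n$, and

$$\lambda\ge\max\Big(\sqrt{L/n},\ (s\Lambda)^{-1/2},\ K^{-\alpha-1/2}\Big),\qquad (s+K)\sqrt K\,\lambda\log^2n\to0.$$

**Theorem 1.** *There are constants $\eta\in(0,1]$, $\gamma\in(0,1)$ and $\tau\ge1$, depending only on $(\alpha,b,\kappa)$, with the following property. Under Assumptions 1–3, with probability $1-o(1)$ uniformly over the model, Algorithm 1 returns at most $Cs$ nonzero components and*

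$$d(\hat f,f^0)\le Cs\,(K^{-\alpha}+\epsilon),\qquad \|\hat f-f^0\|_{L_2}\le C\sqrt s\,(K^{-\alpha}+\epsilon)+Cs\lambda.$$

The proof is in Appendix A. For the smallest admissible $\lambda$, the factor strength contributes $\sqrt{s/\Lambda}$ to both bounds. No bound on $\lambda_1(\Psi)/\lambda_q(\Psi)$ is needed. If $\Lambda\ge n/L$, the tuning requires no knowledge of $s$, $q$ or $\Lambda$.

### 3.1 The Conditional Covariance Form

Our analysis replaces the compatibility constant by the form

$$\Gamma(g,h)=\mathbb E\,\mathrm{Cov}\Big(\sum_jg_j(U_j),\sum_jh_j(U_j)\ \Big|\ H\Big).$$

This form is well conditioned, and its deviation from the ordinary inner product is controlled by the weak norm.

**Theorem 2.** *Under Assumption 1(1) and Assumption 2, for all tuples $g,h$ of bounded measurable functions on $[0,1]$:*

1. $\|\mathbb E[g_j(U_j)\mid H]\|_{L_2}\le C|g_j|_*$;
2. $|\Gamma(g,h)-\langle g,h\rangle|\le C\big(\sum_j|g_j|_*^2\big)^{1/2}\big(\sum_j|h_j|_*^2\big)^{1/2}$;
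3. $c\sum_j\mathrm{Var}(g_j(U_j))\le\Gamma(g,g)\le C\|g\|^2$.

The proof is in Appendix B. Splitting off the conditional mean given $H$, assertions (1) and (3) yield

$$\Big\|\sum_jh_j(U_j)\Big\|_{L_2}\le C\|h\|+C\sum_j|h_j|_*. \tag{3}$$

The two terms in (3) produce the two terms of the $L_2$ bound in Theorem 1.

### 3.2 Lower Bounds and Overall Implications

The lower bounds hold already in a Gaussian model with linear confounding:

$$X_j=\rho H+\sqrt{1-\rho^2}\,E_j^\circ,\qquad Y=f^0(X)+\psi H+e,\qquad |\psi|\le1. \tag{4}$$

Here $H,E_1^\circ,\dots,E_p^\circ,e$ are independent standard normal variables, so $\lambda_q(\Psi)^2=\rho^2p$.

**Theorem 3.** *Fix $\delta\in(0,1/2)$, and let $p\ge n$ and $s\log p\le n^{1/2-\delta}$. There is $\rho_0=\rho_0(\alpha,\delta)>0$ such that for every fixed $\rho\in(0,\rho_0]$, some $c=c(\alpha,\delta,\rho)>0$ and all large $n$,*

$$\inf_{\hat f}\sup_{f^0,\psi}\mathbb P\Big(\|\hat f-f^0\|_{L_2}\ge c\sqrt s\,n^{-\frac{\alpha}{2\alpha+1}}+cs\sqrt{\tfrac{\log p}{n}}\Big)\ge\frac18,$$

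$$\inf_{\hat f}\sup_{f^0,\psi}\mathbb P\Big(d(\hat f,f^0)\ge cs\,n^{-\frac{\alpha}{2\alpha+1}}\Big)\ge\frac18.$$

*The suprema are over model (4) with $|\mathcal T|\le s$ and Assumption 1(3). The bounds also hold for estimators that observe $H$.*

Let $\mathcal P$ be the class of models satisfying Assumptions 1 and 2 with $|\mathcal T|\le s$ and $\lambda_q(\Psi)^2\ge\Lambda$. We call $r$ the minimax rate if two conditions hold. Some estimator has error $O(r)$ with probability tending to one, uniformly over $\mathcal P$. Every estimator has error at least $cr$ with probability at least $1/8$ under some member of $\mathcal P$.

**Corollary 4.** *Let $0<\delta_0<1/(2\alpha+1)$, let $\kappa$ be large enough, and let $c_*>0$ be small enough. Suppose that $n\le p\le\exp(n^{\delta_0})$ and*

$$s\ll\frac{n^{\alpha/(2\alpha+1)}}{\sqrt{\log p}\,\log^2n},\qquad n^{\frac{2\alpha}{2\alpha+1}}\le\Lambda\le c_*p,\qquad \Lambda\gg\frac pn\log n.$$

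*Then the minimax rates over $\mathcal P$ are*

$$\sqrt s\,n^{-\frac{\alpha}{2\alpha+1}}+s\sqrt{\frac{\log p}{n}}\quad\text{for }\|\hat f-f^0\|_{L_2},\qquad\quad s\,n^{-\frac{\alpha}{2\alpha+1}}\quad\text{for }d(\hat f,f^0).$$

*Algorithm 1 attains both with $K=\lceil n^{1/(2\alpha+1)}\rceil$ and $\lambda=\sqrt{L/n}+(s\Lambda)^{-1/2}$.*

Both proofs are in Appendix C.

#### 3.2.1 Discussion of the Convergence Rate

Take $\alpha=2$. While $s\log p\lesssim n^{1/5}$, the $L_2$ rate agrees with the classical unconfounded rate. Once $s\log p\gg n^{1/5}$, the term $s\sqrt{\log p/n}$ dominates and the rate is strictly slower. The dependence on $s$ therefore does deteriorate, as [19] considered possible, but only through the parametric term.

The upper bound allows a hidden, non-Gaussian confounder with an arbitrary effect. The lower bound uses an observed Gaussian confounder with a linear effect. In the range of Corollary 4, these two problems have the same rate.

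For polynomial $p$, Theorem 3 shows that $d(\hat f,f^0)$ cannot tend to zero uniformly when $s\gtrsim n^{2/5}$. For this loss, our sparsity condition is thus necessary up to logarithms.

Theorem 1 also applies to much larger $p$. In the setting of Section 1.2, with $\log p\le n^{1-c}$, the choices $K\asymp(n/\log p)^{1/5}$ and $\lambda\asymp\sqrt{\log p/n}$ give $d(\hat f,f^0)=O_P(s(\log p/n)^{2/5})$.

### 3.3 Verifying Assumptions

**Lemma 5.** *Let Assumption 1(1) hold. After enlarging $\kappa$, and for a suitable $b>2$, the following statements are true.*

1. *Assumption 2(2) holds if the $Z_j$ are independent. It also holds if they are coordinatewise functions of a Gaussian vector whose correlation matrix has bounded operator norm.*
2. *Assumption 2(3) holds if Assumption 2(1) holds and the $V_j$ are uniformly bounded.*
3. *Assumptions 2(1) and 2(3) hold if each $V_j$ and each $N_j$ is the sum of a centered Gaussian variable and an independent, uniformly bounded variable, and the Gaussian part of $N_j$ has variance bounded away from zero.*

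This covers discrete confounders such as batch labels, as well as Gaussian location mixtures.

It also covers the setting of Corollary 9 in [19], with smoothness as in Assumption 9 there. In that setting $\Sigma_E=\mathrm{Cov}(E)$ has eigenvalues in $[c,C]$, so we may take $N\sim\mathcal N(0,\frac c2I_p)$ and $Z\sim\mathcal N(0,\Sigma_E-\frac c2I_p)$. Their condition $\lambda_{\min}(A_{\Psi,\Sigma_E})\gtrsim1$, applied to the diagonal entries, gives $\|\Psi_j\|_2\lesssim1$. Then $q\lambda_q(\Psi)^2\le\|\Psi\|_F^2\lesssim p$ gives $q\lesssim1$.

## 4 Discussion

We have determined the minimax rates for sparse additive models under dense hidden confounding, and shown that they require neither Gaussianity nor a linear effect on the response. For instance, Theorem 1 covers $g^0(H)=|H^T\psi|-\mathbb E|H^T\psi|$. In this case the simulations in Appendix E.3 of [19] show no gain from the trim transformation.

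Three questions remain open. We do not know the $L_2$ rate for $s$ between roughly $n^{\alpha/(2\alpha+1)}$ and $\sqrt{n/\log p}$. We do not claim optimality for factors weaker than those in Corollary 4. Finally, we do not know whether the trimmed group lasso itself is optimal under linear confounding. Our algorithm splits the sample and uses constants that depend on the model class, and we have not evaluated it numerically.

## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

Throughout, $n$ is large. Assumption 3 implies $\Lambda\gg\log n$, $K^3\le n$ and

$$\Lambda^{-1}\le s\lambda^2\le\lambda,\qquad \sqrt{sK}\,\lambda\to0,\qquad K^{-\alpha}+\epsilon\le C\sqrt{K\log n}\,\lambda,\qquad K\epsilon\to0. \tag{5}$$

**The noise density.** Let $\ell_j=\log\varphi_j$. By Assumption 2(1),

$$1=\int\varphi_j(z+t)\,dt\ge\varphi_j(z)\int e^{t\ell_j'(z)-\kappa t^2/2}\,dt=\varphi_j(z)\sqrt{2\pi/\kappa}\;e^{\ell_j'(z)^2/(2\kappa)}.$$

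By Chebyshev's inequality, some $z_0$ with $|z_0|\le C$ has $\varphi_j(z_0)\ge c$. The display then gives $|\ell_j'(z_0)|\le C$. Together with Taylor's formula, we obtain

$$e^{-C(1+z^2)}\le\varphi_j(z)\le C,\qquad |\ell_j'(z)|\le C(1+|z|). \tag{6}$$

In particular, $F_j$ is continuous and strictly increasing, and $U_j$ is uniform.

**Splines.** Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and put $\theta_j^*=\Pi\theta_j^0$. Since $\int\theta_j^0=0$, the difference $\theta_j^0-\theta_j^*$ is orthogonal to $\mathcal S$. We use four standard facts [8].

- **(S1)** For $v\in\mathcal S$ we have $\|v\|_\infty\le C\sqrt K\|v\|$, $\|v'\|\le CK\|v\|$ and $\|v'\|_\infty\le CK\|v\|_\infty$.
- **(S2)** $\|\Pi g\|_\infty\le C\|g\|_\infty$ for bounded $g$ [20].
- **(S3)** $\|\theta_j^0-\theta_j^*\|_\infty\le CK^{-\alpha}$ and $\|(\theta_j^*)'\|_\infty\le C$. The first bound is Jackson's estimate combined with (S2). For the second, apply (S1) to the difference between $\theta_j^*$ and Schoenberg's approximant of $\theta_j^0$, which has derivative bounded by $\kappa$ and error at most $C/K$.
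- **(S4)** For every interval $I$, some $v\in\mathcal S$ satisfies $\int|1_I-v|\le C/K$. One may take the sum of the B-splines supported in $I$.

**Lemma 6.** *With probability $1-o(1)$, Steps 1 and 2 have the following properties.*

1. $\max_j\|\hat F_j-F_j\|_\infty\le C\lambda$ *and* $|\hat\beta_0-\beta_0^0|\le Cs\lambda\le1$.
2. *There are vectors $a_j,\hat\Psi_j,\Omega_j\in\mathbb R^q$ and numbers $\nu_j\ge0$ such that, for a new observation,*
$$(PX)_j=\Psi_j^TH+a_j^TH+\hat\Psi_j^T\zeta_j,\qquad\zeta_j=\sum_{k\ne j}\Omega_kE_k.$$
*They satisfy $\|\hat\Psi_j\|_2\le C$ and*
$$\sum_j(\|\Omega_j\|_2^2+\nu_j^2)\le\frac C\Lambda,\qquad \|a_j\|_2\le C(\lambda+\nu_j),\qquad \|\mathbb E[\zeta_j\mid Z_j]\|_{L_2}\le C\nu_j.$$

From now on we condition on the first two subsamples and assume these properties. Define

$$J_jv=v\circ\hat F_j\circ F_j^{-1},\qquad \varrho_j=\theta_j^0-J_j\theta_j^*,$$

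and let $J$ act on tuples componentwise. Note that $\varrho_j=0$ for $j\notin\mathcal T$. Let $G$ be the symmetric operator on $\mathcal V^p$ with $\langle v,G\bar v\rangle=\Gamma(Jv,J\bar v)$.

**Lemma 7.**

1. *For $v\in\mathcal V$ we have $\|J_jv-v\|\le CK\lambda\|v\|\le\|v\|/2$.*
2. *For $v\in\mathcal B$ we have $\|v\|_\infty\le C\sqrt{K\log n}\,\lambda$ and $|J_jv|_*\le C\lambda$.*
3. *We have $\|\varrho_j\|_\infty\le C(K^{-\alpha}+\lambda)$ and $|\varrho_j|_*\le C\lambda$. For $v\in\mathcal V^p$, $|\Gamma(Jv,\varrho)|\le C\sqrt s\,\lambda\|v\|$.*
4. *The spectrum of $G$ lies in $[c_0,C_0]$ for constants $0<c_0\le1\le C_0$. If $R_j\in\mathcal B$ for $j\in\mathcal T$ and $R_j=0$ otherwise, then $\|(I-G)R\|\le C_2\sqrt s\,\lambda$.*

**Lemma 8.** *Fix $\theta\in\mathcal V^p$, and put $h=\theta^0-J\theta$ and $w=1+\sum_j\|h_j\|_\infty+\sqrt s\,\|h\|$. Let $\hat M$ be given by (2) at $\theta$, using $m\gtrsim n/\log^2n$ new pairs. With probability at least $1-1/n$,*

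$$\hat M=-G(\theta-\theta^*)+\xi+\beta,$$

*where $\xi_j\in C_1w\sqrt{n/m}\;\mathcal B$ for all $j$ and $\|\beta\|\le C_1w\sqrt s\,\lambda$.*

### A.2 Analysis of the Iteration

Choose

$$\eta=1/C_0,\qquad\gamma=1-\eta c_0/2,\qquad\tau=1+16C_1\max_{k\ge1}k\gamma^k,$$

and put $A_1=4/\eta$ and $A_2=2(C_2A_1+1)/c_0$. We prove by induction that, with probability at least $1-t/n$, we can write $\theta^{(t)}-\theta^*=R^{(t)}+D^{(t)}$ such that:

- **(i)** $R_j^{(t)}\in A_1\tau_t\mathcal B$ for $j\in\mathcal T$, and $R_j^{(t)}=0$ otherwise;
- **(ii)** $\|D^{(t)}\|\le A_2\tau_t\sqrt s\,\lambda$;
- **(iii)** $D^{(t)}$ has at most $(1+4A_2^2)s$ nonzero components.

For $t=0$, take $R^{(0)}=-\theta^*$ and $D^{(0)}=0$. This works because $\|\theta_j^*\|\le\kappa\le n\lambda\le\tau_0\lambda$.

Assume (i)–(iii) at step $t$, and drop the superscript. The function $h$ in Lemma 8 equals $\varrho-JR-JD$. By (ii) and (iii), $\sum_j\|D_j\|\le C\tau_ts\lambda$. Lemma 7, (S1) and (5) therefore give

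$$w\le1+C\tau_t\,s\sqrt{K\log n}\,\lambda.$$

Since $\sqrt{n/m_t}\le4(T-t)\le C\log n$, Assumption 3 and the choice of $\tau$ give

$$C_1w\sqrt{n/m_t}\le4C_1(T-t)+o(1)\,\tau_t\le\tau_t/2.$$

The new pairs are independent of $\theta^{(t)}$. By Lemma 8, with conditional probability at least $1-1/n$, we have $\xi_j\in(\tau_t/2)\mathcal B$ for all $j$ and $\|\beta\|\le\tau_t\sqrt s\,\lambda$. Moreover,

$$z-\theta^*=(1-\eta)R+\eta\xi+y,\qquad y=(I-\eta G)D+\eta(I-G)R+\eta\beta.$$

By Lemma 7(4),

$$\|y\|\le\{(1-\eta c_0)A_2+\eta(C_2A_1+1)\}\,\tau_t\sqrt s\,\lambda=A_2\tau_{t+1}\sqrt s\,\lambda. \tag{7}$$

For $j\in\mathcal T$, set

$$R_j^{(t+1)}=(1-\eta)R_j+\eta\xi_j-\mathrm{Proj}_{\tau_t\mathcal B}(z_j),\qquad D_j^{(t+1)}=y_j.$$

Since $\gamma-(1-\eta)\ge\eta/2$, we have $(1-\eta)A_1+2\le\gamma A_1$. This gives (i).

For $j\notin\mathcal T$, set $R_j^{(t+1)}=0$ and $D_j^{(t+1)}=\theta_j^{(t+1)}$. Here $z_j=\eta\xi_j+y_j$, and $\tau_t\mathcal B$ contains the ball of radius $\tau_t\lambda/2$ around $\eta\xi_j$. Hence

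$$\|D_j^{(t+1)}\|=\mathrm{dist}(z_j,\tau_t\mathcal B)\le(\|y_j\|-\tau_t\lambda/2)_+.$$

Thus $\|D^{(t+1)}\|\le\|y\|$, and (7) gives (ii). By (7), at most $4A_2^2s$ indices have $\|y_j\|>\tau_t\lambda/2$, which gives (iii). The induction is complete.

At $t=T$ we have $\tau_T=\tau$, and the failure probability is at most $T/n\to0$. For $h=\varrho-JR^{(T)}-JD^{(T)}$, Lemma 7 gives

$$\sum_j\|h_j\|\le Cs(K^{-\alpha}+\epsilon),\qquad\|h\|\le C\sqrt s\,(K^{-\alpha}+\epsilon),\qquad\sum_j|h_j|_*\le Cs\lambda.$$

Since $f_j^0(X_j)-\hat f_j(X_j)=h_j(U_j)$, both error bounds follow from (3) and Lemma 6(1). The sparsity claim follows from (i) and (iii). ∎

### A.3 Proof of Lemma 6

Assertion (1) follows from the Dvoretzky–Kiefer–Wolfowitz inequality with a union bound, and from Hoeffding's inequality with $\|Y-\beta_0^0\|_{\psi_2}\le Cs$.

Let $\mathbf X=\mathbf H\Psi+\mathbf E$ be the design matrix of the first $n_0=\lfloor n/4\rfloor$ observations. By standard bounds for independent sub-Gaussian rows [24, Ch. 4], with probability $1-o(1)$ the singular values of $\mathbf H$ lie in $[\sqrt{n_0}/2,2\sqrt{n_0}]$ and $\|\mathbf E\|_{op}\le C\sqrt{n+p}$.

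Since $n\Lambda\gg(n+p)\log n$, Weyl's inequality shows that $A$ has exactly $q$ columns. As $\lambda_q(\mathbf XA)=\lambda_q(\mathbf X)$, it also shows that

$$2\sqrt{n_0}\,\lambda_q(\Psi A)\ge\lambda_q(\mathbf H\Psi A)\ge\lambda_q(\mathbf X)-\|\mathbf E\|_{op}\ge\sqrt{n_0\Lambda}/4.$$

Let $\Omega=A(\Psi A)^{-1}$, with rows $\Omega_j^T$. Then $\|\Omega\|_F^2\le C/\Lambda$ and $\hat H:=\Omega^TX=H+\Omega^TE$.

Replacing $A$ by $\Omega$ does not change $P$. Hence $P_{jk}=\hat\Psi_j^T\Omega_k$ for $k\ne j$, where $\hat\Psi_j$ is the least squares coefficient of $X_j$ on $\hat H$ in the second subsample. This gives the stated representation, with

$$a_j=\hat\Psi_j-\Psi_j-(\hat\Psi_j^T\Omega_j)\Psi_j.$$

Let $\Sigma_{E,j}$ be the $j$th column of $\Sigma_E$. We have $\mathbb E[\hat H\hat H^T]\succeq I_q$ and

$$\mathbb E[\hat H(X_j-\Psi_j^T\hat H)]=\Omega^T\Sigma_{E,j}-\Omega^T\Sigma_E\Omega\Psi_j.$$

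All variables involved have bounded sub-Gaussian norms. Bernstein's inequality, a union bound and $\Lambda^{-1}\le\lambda$ give, with probability $1-o(1)$,

$$\|\hat\Psi_j-\Psi_j\|_2\le C(\lambda+\|\Omega^T\Sigma_{E,j}\|_2)\quad\text{for all }j.$$

Set

$$\nu_j=\|\Omega^T\Sigma_{E,j}\|_2+\|\Omega_j\|_2+\|\mathbb E[\Omega^TZ\mid Z_j]\|_{L_2}.$$

The bounds on $\hat\Psi_j$ and $a_j$ follow. So does the bound on $\mathbb E[\zeta_j\mid Z_j]=\mathbb E[\Omega^TZ\mid Z_j]-\Omega_jZ_j$.

The squares of the first two terms of $\nu_j$ sum to at most $C\|\Omega\|_F^2$. For the third, let $\chi$ be a coordinate of $\Omega^TZ$ and put $g_j=\mathbb E[\chi\mid Z_j]$. By Assumption 2(2),

$$\sum_j\mathbb Eg_j^2=\mathbb E\Big[\chi\sum_jg_j\Big]\le(\mathbb E\chi^2)^{1/2}\Big(\kappa\sum_j\mathbb Eg_j^2\Big)^{1/2}.$$

Thus $\sum_j\mathbb Eg_j^2\le\kappa\,\mathbb E\chi^2\le C/\Lambda$. ∎

### A.4 Proof of Lemma 7

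(1) By Lemma 6(1), $|J_jv(u)-v(u)|\le\int_{|t-u|\le C\lambda}|v'(t)|\,dt$. Apply Young's convolution inequality, (S1) and (5).

(2) By (S1) and $K\ll n$, there is a grid interval of length at least $c/K$ on which $v$ has constant sign and $|v|\ge\|v\|_\infty/2$. The constraint for this interval gives the first bound.

Any interval $I$ is the union of a possibly empty grid interval and a set of measure at most $\min(|I|,2/n)\le\sqrt{2|I|/n}$. Hence $|v|_*\le\lambda+\sqrt{2/n}\,\|v\|_\infty\le C\lambda$. Finally, $|J_jv-v|_*\le CK\lambda\epsilon\le\lambda$.

(3) By (S3), $\|\theta_j^*-J_j\theta_j^*\|_\infty\le C\lambda$, and the first bound follows. By orthogonality, (S3) and (S4),

$$\Big|\int_I(\theta_j^0-\theta_j^*)\Big|\le CK^{-\alpha}\min(|I|,1/K)\le CK^{-\alpha-1/2}\sqrt{|I|}.$$

Thus $|\varrho_j|_*\le C\lambda$. Using orthogonality again,

$$|\langle J_jv_j,\varrho_j\rangle|\le|\langle J_jv_j-v_j,\theta_j^0-\theta_j^*\rangle|+|\langle J_jv_j,\theta_j^*-J_j\theta_j^*\rangle|\le C\lambda\|v_j\|.$$

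Sum over $j\in\mathcal T$ and apply Theorem 2(2).

(4) For $v\in\mathcal V$, assertion (1) gives $\|J_jv\|\le2\|v\|$ and $\mathrm{Var}(J_jv(U_j))\ge\|v\|^2/4$. Theorem 2(3) then gives the spectral bounds. For $v\in\mathcal V^p$, write

$$\langle v,(G-I)R\rangle=\{\Gamma(Jv,JR)-\langle Jv,JR\rangle\}+\{\langle Jv,JR\rangle-\langle v,R\rangle\}.$$

By Theorem 2(2) and assertion (2), the first term is at most $C\sqrt s\,\lambda\|v\|$ in absolute value. By assertion (1) and (5), the second is at most $CK\lambda\sqrt s\,\epsilon\|v\|\le\sqrt s\,\lambda\|v\|$. ∎

### A.5 Proof of Lemma 8

Consider one pair of observations, with primes marking the second. The residual in (2) is $W=W_0+e$, where

$$W_0=\beta_0^0-\hat\beta_0+g^0(H)+\sum_kh_k(U_k).$$

Both $W$ and $W_0$ have sub-Gaussian norm at most $Cw$. By Lemma 6,

$$\tilde X_j=X_j^\circ+d_j,\qquad X_j^\circ=\Psi_j^TH+Z_j'+N_j',\qquad d_j=a_j^T(H-H')+\hat\Psi_j^T(\zeta_j-\zeta_j'),$$

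and $\|d_j\|_{\psi_2}\le C\sqrt s\,\lambda\to0$. Put $\tilde U_j=F_j(\tilde X_j)$ and $U_j^\circ=F_j(X_j^\circ)$. The variable $U_j^\circ$ is uniform.

*Step 1: comparing $\tilde X_j$ with $X_j^\circ$.* Because $P$ has zero diagonal, $N_j'$ is independent of $(H,Z_j',d_j,W_0)$. Put $\mathcal L=\varphi_j(N_j'-d_j)/\varphi_j(N_j')$. For bounded $\phi$, a change of variables in $N_j'$ gives

$$\mathbb E[\phi(\tilde U_j)W_0]=\mathbb E[\phi(U_j^\circ)\mathcal LW_0],$$

and the same identity holds with $1$ in place of $W_0$. By Taylor's formula and (6),

$$|\mathcal L-1+d_j\ell_j'(N_j')|\le Cd_j^2(1+|N_j'|+|d_j|)^2\exp\{C|d_j|(1+|N_j'|+|d_j|)\}.$$

The exponent has sub-exponential norm $o(1)$. By Hölder's inequality, the right side has $L_4$ norm at most $Cs\lambda^2\le C\lambda$. In particular $\|\mathcal L-1\|_{L_2}\le C\sqrt s\,\lambda$, and therefore

$$\mathbb E[\phi(\tilde U_j)^2]\le\|\phi\|^2+C\sqrt s\,\lambda\,\|\phi\|\,\|\phi\|_\infty. \tag{8}$$

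Next we bound the first-order term $\mathbb E[\phi(U_j^\circ)\ell_j'(N_j')d_jW_0]$, treating the three parts of $d_j$ separately.

- The part $a_j^T(H-H')$ contributes at most $Cw(\lambda+\nu_j)\|\phi\|$, by Hölder's inequality.
- In the part containing $\zeta_j'$, condition on $(H,E,Z_j',N_j')$. This replaces $\zeta_j'$ by $\mathbb E[\zeta_j'\mid Z_j']$. That variable, $N_j'$ and $W_0$ are independent, so Cauchy–Schwarz bounds the contribution by $Cw\nu_j\|\phi\|$.
- In the part containing $\zeta_j$, condition on $(H,E')$. Since $\zeta_j$ is centered and independent of $H$, we have $\mathbb E[\zeta_jW_0\mid H]=\mathrm{Cov}(\zeta_j,\sum_kh_k(U_k)\mid H)$. Its $L_2$ norm is at most $C\Lambda^{-1/2}\Gamma(h,h)^{1/2}\le C\sqrt s\,\lambda\|h\|$. The contribution is thus at most $Cw\lambda\|\phi\|$.

The Taylor remainder contributes at most $Cw\lambda\|\phi\|$. Altogether,

$$\big|\mathbb E[\{\phi(\tilde U_j)-\phi(U_j^\circ)\}W_0]\big|\le Cw(\lambda+\nu_j)\|\phi\|. \tag{9}$$

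*Step 2: the mean of $\hat M$.* The noise $e$ contributes nothing, since $\mathbb E[e\mid X,X']=0$. For $v\in\mathcal V^p$,

$$\sum_j\mathbb E[\{J_jv_j(U_j)-J_jv_j(U_j^\circ)\}W_0]=\Gamma(Jv,h)=-\langle v,G(\theta-\theta^*)\rangle+\Gamma(Jv,\varrho).$$

By Lemma 7(3) and (9), we obtain $\mathbb E\hat M=-G(\theta-\theta^*)+\beta'+u$, where $\|\beta'\|\le C\sqrt s\,\lambda$ and $\|u_j\|\le Cw(\lambda+\nu_j)$.

Split $u_j$ in the proportion $\lambda:\nu_j$. The first part lies in $Cw\mathcal B$, and we include it in $\xi_j$. The second parts have total norm at most $Cw\Lambda^{-1/2}\le Cw\sqrt s\,\lambda$. Together with $\beta'$ they form $\beta$.

*Step 3: the fluctuation.* It remains to show that $\bar\xi_j=\hat M_j-\mathbb E\hat M_j$ lies in $Cw\sqrt{n/m}\,\mathcal B$.

We use the following consequence of [1, Theorem 4]. Let $O_1,\dots,O_m$ be i.i.d. and let $\mathcal F$ be a countable class of centered functions. Put

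$$Q=\sup_{f\in\mathcal F}\Big|\frac1m\sum_if(O_i)\Big|,\qquad\sigma^2=\sup_{f\in\mathcal F}\mathbb Ef^2,\qquad B=\Big\|\max_i\sup_{f\in\mathcal F}|f(O_i)|\Big\|_{\psi_1}.$$

Then, with probability at least $1-4e^{-x}$,

$$Q\le C\big(\mathbb EQ+\sigma\sqrt{x/m}+Bx/m\big). \tag{10}$$

We take $x=6L$, and note that $KL\log n/m\lesssim K\lambda^2\log^3n\to0$.

For $v\in\mathcal V$, let $D_v=J_jv(U_j)-J_jv(\tilde U_j)$. Then $|D_v|\le2\|v\|_\infty$. By (8), (S1) and (5), $\mathbb ED_v^2\le C\|v\|^2$. Suppose $\|v\|\le a$ and $\|v\|_\infty\le\bar a$, where $\bar a\ge a$. Splitting according to whether $W^2$ exceeds $Cw^2(1+\log(\bar a/a))$ gives

$$\mathbb E[D_v^2W^2]\le Cw^2a^2\,(1+\log(\bar a/a)). \tag{11}$$

For a grid interval $I$, we have $\int_I\bar\xi_j=\langle\bar\xi_j,v\rangle$ with $v=\Pi1_I$. By (S1) and (S2), $\|v\|\le\sqrt{|I|}$ and $\|v\|_\infty\le C\min(1,\sqrt{K|I|})$. For the single function $D_vW-\mathbb E[D_vW]$, (11) gives $\sigma\le Cw\,\omega(|I|)$. Also $\mathbb EQ\le\sigma/\sqrt m$ and $B\le Cw\sqrt{K|I|\log n}$. Hence (10) yields

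$$\Big|\int_I\bar\xi_j\Big|\le Cw\sqrt{L/m}\;\omega(|I|).$$

Now let $v$ range over a countable dense subset of the unit sphere of $\mathcal V$, so that $Q=\|\bar\xi_j\|$. By (S1), an orthonormal basis $(v_k)$ of $\mathcal V$ satisfies $\sum_kv_k(u)^2\le CK$. Thus $\mathbb EQ\le Cw\sqrt{K/m}$. Moreover $\sigma\le Cw\sqrt{\log n}$ by (11), and $B\le Cw\sqrt{K\log n}$. Hence (10) yields

$$\|\bar\xi_j\|\le Cw\sqrt{(K+L\log n)/m}.$$

A union bound over at most $p(n^2+1)$ events completes the proof. ∎

## Appendix B. Proof of Theorem 2

Define $S_jg(v)=\mathbb E[g(U_j)\mid V_j=v]=\int g(F_j(x))\,r_j(x,v)\,\pi_j(x)\,dx$. We omit the index $j$ in the first two steps.

*Step 1: $\|Sg(V)\|_{L_2}\le C|g|_*$.* By (6), $\pi(x)\ge e^{-C(1+x^2)}$ and $\mathbb E[e^{cV^2}\mid X=x]\le C/\pi(x)$. Jensen's inequality gives $\mathbb E[|V|\mid X=x]\le C(1+|x|)$. Since $(\log\pi)'(x)=\mathbb E[\ell'(x-V)\mid X=x]$, it follows that

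$$|\partial_x\log r(x,v)|\le C(1+|x|+|v|).$$

For $k\in\mathbb Z$, let $I_k=[k,k+1]$ and $p_k=\mathbb P(X\in I_k)$, so that $p_k\le Ce^{-ck^2}$. For all $x,y\in I_k$,

$$r(x,v)+|\partial_xr(x,v)|\le e^{C(1+|k|+|v|)}\,r(y,v).$$

Put $\bar r(v)=(\int r(y,v)^b\pi(y)\,dy)^{1/b}$. Then $\min_{y\in I_k}r(y,v)\le p_k^{-1/b}\,\bar r(v)$.

On $I_k$, the function $x\mapsto\int_{F(k)}^{F(x)}g$ is a primitive of $g(F(x))\pi(x)$, and it is bounded by $|g|_*\,\omega(p_k)$. Integration by parts on each $I_k$ therefore gives

$$|Sg(v)|\le C|g|_*\,e^{C|v|}\,\bar r(v)\sum_ke^{C|k|}\,\omega(p_k)\,p_k^{-1/b}.$$

The sum is at most $C$, because $b>2$ and $p_k\le Ce^{-ck^2}$. By Hölder's inequality and Assumption 2(3), $\|e^{C|V|}\bar r(V)\|_{L_2}\le C$. This proves the claim. Assertion (1) follows, since $\mathbb E[g(U)\mid H]=\mathbb E[Sg(V)\mid H]$.

*Step 2: $\mathbb E\,\mathrm{Var}(g(U)\mid V)\ge c\,\mathrm{Var}(g(U))$.* Normalize so that $\int g=0$ and $\|g\|=1$. The left side equals $1-\|Sg(V)\|_{L_2}^2$, so we may assume $\|Sg(V)\|_{L_2}^2\ge1/2$.

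Let $b'=b/(b-1)<2$. Hölder's inequality gives $\|Sg(V)\|_{L_2}\le\kappa^{1/b}\|g\|_{L_{b'}}$. Interpolating $L_{b'}$ between $L_1$ and $L_2$, we obtain $\int|g|\ge c_1$ for a constant $c_1>0$.

Write $\bar g=g\circ F$, and let $\bar X$ be an independent copy of $X$. By Jensen's inequality, $\mathbb E|\bar g(X)-\bar g(\bar X)|\ge c_1$. By Cauchy–Schwarz, there is a constant $M$ such that the event $\max(|X|,|\bar X|)>M$ contributes at most $c_1/2$ to this expectation. Hence

$$\iint_{[-M,M]^2}(\bar g(x)-\bar g(y))^2\,\pi(x)\pi(y)\,dx\,dy\ge c_1^2/4.$$

On this square, (6) gives $\mathbb E[\varphi(x-V)\varphi(y-V)]\ge c\,\pi(x)\pi(y)$. The claim now follows from

$$2\,\mathbb E\,\mathrm{Var}(g(U)\mid V)=\iint(\bar g(x)-\bar g(y))^2\,\mathbb E[\varphi(x-V)\varphi(y-V)]\,dx\,dy.$$

*Step 3: conclusion.* Given $(H,Z)$, the $U_j$ are independent. Therefore

$$\Gamma(g,h)=\sum_j\big\{\langle g_j,h_j\rangle-\mathbb E[S_jg_j(V_j)\,S_jh_j(V_j)]\big\}+\mathbb E\,\mathrm{Cov}\Big(\sum_jS_jg_j(V_j),\sum_jS_jh_j(V_j)\ \Big|\ H\Big).$$

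Cauchy–Schwarz, Assumption 2(2) applied conditionally on $H$, and Step 1 give assertion (2). The upper bound in (3) follows because $|\cdot|_*\le\|\cdot\|$. For the lower bound, take $h=g$, discard the last term, which is nonnegative, and use Step 2. ∎

## Appendix C. Remaining Proofs

### C.1 Proof of Theorem 3

We allow the estimator to observe $H$. It suffices to prove the bounds one term at a time. Let $\Phi$ be the standard normal distribution function, and assume $\rho\le1/2$.

*The nonparametric terms.* Take $\psi=0$ and $k=\lceil n^{1/(2\alpha+1)}\rceil$. Fix a nonzero smooth function $\chi_0$ supported in $(0,1)$ with $\int\chi_0=0$. For $\iota\in\{0,1\}^{s\times k}$, put

$$f_\iota(x)=k^{-\alpha}\sum_{j=1}^s\sum_{l=0}^{k-1}\iota_{jl}\,\chi_0(k\Phi(x_j)-l).$$

If $\chi_0$ is scaled small enough, Assumption 1(3) holds and each bump has squared norm $a_0^2=k^{-2\alpha-1}\|\chi_0\|^2\le1/n$. Neighboring hypotheses then have Kullback–Leibler divergence at most $1/2$, hence total variation distance at most $1/2$.

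By Assouad's argument [22, Ch. 2], every estimator of $\iota$ has expected Hamming error at least $sk/4$ for some $\iota$. As this error is at most $sk$, it is at least $sk/8$ with probability at least $1/8$.

Let $\iota,\iota'$ have Hamming distance $\mathsf h$. The $X_j$ are independent given $H$, and the maximal correlation of $(X_j,H)$ is $\rho$. Hence

$$\|f_\iota-f_{\iota'}\|_{L_2}^2\ge(1-\rho^2)\,a_0^2\,\mathsf h.$$

Since each component contains $k$ bumps, we also have $d(f_\iota,f_{\iota'})\ge a_0\mathsf h/\sqrt k$. Estimating $\iota$ by the hypothesis nearest to $\hat f$ gives the lower bounds $c\sqrt s\,k^{-\alpha}$ and $cs\,k^{-\alpha}$.

*A smooth substitute for the linear function.* The linear components of Section 1.1 violate Assumption 1(3). We construct a compactly supported function with the same low-order Hermite coefficients.

For $m\ge1$, let $R=\sqrt{10m}$. Let $\chi:\mathbb R\to[0,1]$ equal $1$ on $[-R,R]$ and vanish outside $[-R-1,R+1]$, with each derivative bounded independently of $R$. For every polynomial $Q$ of degree at most $m$, Gaussian hypercontractivity gives $\|Q(X_1)\|_{L_4}\le3^{m/2}\|Q(X_1)\|_{L_2}$. Hence

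$$\mathbb E[((1-\chi)Q^2)(X_1)]\le3^m\sqrt2\,e^{-R^2/4}\,\mathbb E[Q(X_1)^2]\le\tfrac12\,\mathbb E[Q(X_1)^2].$$

The form $\mathbb E[(\chi Q\bar Q)(X_1)]$ is thus positive definite on these polynomials. So there is a polynomial $Q_0$ of degree at most $m$ such that $g=\chi Q_0$ satisfies

$$\mathbb E[g(X_1)Q(X_1)]=\mathbb E[X_1Q(X_1)]\quad\text{whenever }\deg Q\le m. \tag{12}$$

Taking $Q=Q_0$ gives $\|Q_0(X_1)\|_{L_2}\le2$ and $\mathbb E[g(X_1)^2]\le2$. Also $\mathbb E[g(X_1)]=0$ and $\mathbb E[X_1g(X_1)]=1$.

Conditioning on $H$ multiplies the $l$th Hermite coefficient by $\rho^l$. By (12), the function $t(H)=\mathbb E[g(X_1)\mid H]-\rho H$ therefore satisfies $\mathbb E[t(H)^2]\le2\rho^{2(m+1)}$.

The normalized Hermite polynomials satisfy $|\mathsf H_l(x)|\le Ce^{x^2/4}$ and $\mathsf H_l'=\sqrt l\,\mathsf H_{l-1}$. Each derivative of $\Phi^{-1}$ at $\Phi(x)$ is a polynomial in $x$ times a power of $1/\Phi'(x)$. Since $g$ is supported in $[-R-1,R+1]$, the Hölder norm of $g\circ\Phi^{-1}$ is at most $e^{C_\alpha m}$.

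Choose $m=\lfloor c_2\log n\rfloor$ with $c_2=\delta/(4C_\alpha)$, and put $\rho_0=\min(1/2,e^{-1/(2c_2)})$. Then this Hölder norm, and in particular $\|g\|_\infty$, is at most $n^{\delta/4}$. Moreover $\mathbb E[t(H)^2]\le2/n$.

*The term $s\sqrt{\log p/n}$.* Put $a^2=\delta\log p/(2n)$, so that $as\le n^{-\delta}$. Let $\mathbb P_0$ be the law of the sample when $f^0=0$ and $\psi=0$. For $S\subset\{1,\dots,p\}$ with $|S|=s$, let $\mathbb P_S$ be its law when

$$f^0=f_S:=a\sum_{j\in S}g(X_j),\qquad\psi=-\rho as.$$

These parameters are admissible for large $n$, and $\|f_S\|_{L_2}\ge\mathbb E[Hf_S]=\rho as$.

Under $\mathbb P_S$, the mean of $Y$ given $(X,H)$ is $\mu_S+as\,t(H)$, where

$$\mu_S=a\sum_{j\in S}\{g(X_j)-\mathbb E[g(X_j)\mid H]\}.$$

Let $\mathbb P_S^\circ$ be the law with conditional mean $\mu_S$ instead. Then $\mathrm{KL}(\mathbb P_S,\mathbb P_S^\circ)=\frac n2a^2s^2\,\mathbb E[t(H)^2]\le a^2s^2\to0$.

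Let $\bar{\mathbb P}$ be the uniform mixture of the $\mathbb P_S^\circ$. For independent uniform subsets $S,S'$,

$$1+\chi^2(\bar{\mathbb P},\mathbb P_0)=\mathbb E_{S,S'}\big(\mathbb E\,e^{\mu_S\mu_{S'}}\big)^n.$$

Given $H$, the summands of $\mu_S$ are independent, centered and bounded. Thus $\mathbb E[\mu_S\mu_{S'}]\le2a^2|S\cap S'|$. By Hoeffding's inequality, $\|\mu_S\mu_{S'}\|_{\psi_1}\le C\upsilon$ with $\upsilon=sa^2n^{\delta/2}$. Since $n\upsilon^2\le n^{-\delta}$,

$$\big(\mathbb E\,e^{\mu_S\mu_{S'}}\big)^n\le\big(1+2a^2|S\cap S'|+C\upsilon^2\big)^n\le(1+o(1))\,p^{\delta|S\cap S'|}.$$

The hypergeometric variable $|S\cap S'|$ is dominated in convex order by a binomial variable with parameters $(s,s/p)$. As $s^2\le p^{1-2\delta}$, we get

$$\mathbb E\,p^{\delta|S\cap S'|}\le\exp(s^2p^{\delta-1})\to1.$$

The mixture of the $\mathbb P_S$ is therefore at total variation distance $o(1)$ from $\mathbb P_0$. Apply this to the event $\{\|\hat f\|_{L_2}\ge\rho as/2\}$. Under $\mathbb P_0$ or under some $\mathbb P_S$, the error is at least $\rho as/2$ with probability at least $1/2-o(1)$. ∎

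### C.2 Proof of Corollary 4

Put $r=n^{-\alpha/(2\alpha+1)}$. We have $L\asymp\log p$, $L\log n\lesssim K$ and $K^{-\alpha-1/2}\le n^{-1/2}$. Thus

$$K^{-\alpha}+\epsilon\lesssim r,\qquad s\lambda\lesssim s\sqrt{\log p/n}+\sqrt s\,r.$$

To check Assumption 3, note that $s\sqrt{KL/n}\,\log^2n\to0$ by hypothesis. The remaining terms decay polynomially:

$$\sqrt{sK/\Lambda}\lesssim n^{\frac{1-\alpha}{4\alpha+2}},\qquad K^{3/2}\lambda\lesssim n^{\frac{3/2-\alpha}{2\alpha+1}}.$$

Theorem 1 now gives the upper bounds.

For the lower bounds, we have $s\log p\le n^{1/2-\delta}$ with $\delta=\{1/(2\alpha+1)-\delta_0\}/2$. Take $\rho=\min\{\rho_0,1/(2b)\}$ and $c_*\le\rho^2$. By the computation in Appendix C.3, model (4) with $Z=0$ belongs to $\mathcal P$ when $\kappa$ is large enough. Theorem 3 applies. ∎

### C.3 Proof of Lemma 5

(1) The independent case is immediate. For a Gaussian vector $\xi$ with correlation matrix $\Sigma$, Guo and Zhang [13] show that $\mathrm{Var}(\sum_jg_j(\xi_j))\le\|\Sigma\|_{op}\sum_j\mathrm{Var}(g_j(\xi_j))$ for all square integrable $g_j$.

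(2) For $v$ in the support of $V_j$, (6) gives $r_j(x,v)\le\sup_{|v'|\le C}\varphi_j(x-v)/\varphi_j(x-v')\le e^{C(1+|x|)}$. The claim follows because $X_j$ is sub-Gaussian.

(3) Let $\sigma^2$ and $\varsigma^2$ be the variances of the Gaussian parts of $N_j$ and $V_j$. Let $B_N$ and $B_V$ be their bounded parts. Then

$$\ell_j''(z)=-\sigma^{-2}+\sigma^{-4}\,\mathrm{Var}(B_N\mid N_j=z)$$

is bounded. Moreover,

$$\log\varphi_j(z)=-\frac{z^2}{2\sigma^2}+O(1+|z|),\qquad\log\pi_j(x)=-\frac{x^2}{2(\sigma^2+\varsigma^2)}+O(1+|x|).$$

Put $\rho^2=\varsigma^2/(\sigma^2+\varsigma^2)$, which is bounded away from $1$. Substitute $V_j=\varsigma y+B_V$ and $x=\varsigma y+\sigma z$. The integral in Assumption 2(3) is then at most

$$\iint\exp\Big\{-\tfrac12\big[y^2+bz^2-(b-1)\big(\rho y+\sqrt{1-\rho^2}\,z\big)^2\big]+C(1+|y|+|z|)\Big\}\,dy\,dz.$$

The quadratic form in brackets has trace $2$ and determinant $1-(b-1)^2\rho^2$. The integral is therefore uniformly bounded whenever $(b-1)\rho$ is bounded away from $1$ from below, which holds for some $b>2$. ∎
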